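# Technical Note: The Price of a Constraint in Small-Data, Large-Scale Optimization with Unknown Noise Correlations

Claude

*Autonomous unpublished manuscript*

This note determines, up to logarithmic factors, how accurately one can estimate the out-of-sample performance of affine plug-in policies when the Gaussian errors in the objective have known variances but unknown correlations. Consider one policy for a linear program with $n$ variables and $m$ constraints, and a correlation matrix of bounded norm. The minimax error is $\sqrt n+m$ when the plug-in coefficients have comparable variances, and it rises to $\sqrt{mn}$ when they need not. A Stein correction computed from one primal-dual solve attains the optimal rate throughout.

## 1. Introduction

Gupta and Rusmevichientong (2021) introduced the Stein correction to remove the optimism from a policy's in-sample performance. In a later technical note, henceforth GHR, Gupta, Huang, and Rusmevichientong simplified its analysis by replacing the realized dual prices with their worst case. Once the prices are frozen, each decision depends on a single observation. For independent data and the Bayes-inspired policy class, their error bound is of order $m^{1/3}n^{2/3}$.

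Freezing the prices has a further consequence. Stein's identity is then applied to one coordinate at a time, so it uses only the marginal variances. Correlation can bias the correction only through the realized prices. This suggests a question: *if the correlations are unknown, how much accuracy does each constraint cost, and can the realized prices be as harmful as the worst-case ones?*

Earlier work does not appear to address this. Gupta, Huang, and Rusmevichientong (2022, Example 2.5) handle a *known* covariance by a change of variables, which turns the box constraints into coupling constraints. Chen et al. (2025) obtain nearly root-$n$ error with a higher-order kernel, for separable rules and independent data, and they note an extension to known covariance. Feldman et al. (2026) evaluate arbitrary data-dependent queries from Gaussian samples with identity covariance.

We answer the question with matching upper and lower bounds. The main idea is to reveal the noise in about $\log n$ stages, halving the remaining standard deviation each time. At each stage, convexity confines the final dual solution to a neighborhood of its current forecast. We take the worst case only over that neighborhood, and only for the noise revealed in that stage. After rescaling, all stages are the same problem.

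## 2. Model Setup and Main Results

Let $n\ge2$ and $m\ge1$, and consider
$$\max_{x\in[0,1]^n}\ \mu^\top x\quad\text{s.t.}\quad \sum_{j=1}^n A_jx_j\le b,\tag{1}$$
where $A_j,b\in\mathbb R^m$. We assume only that (1) is feasible. The vector $\mu\in\mathbb R^n$ is unknown, and we observe
$$Z_j=\mu_j+\xi_j/\sqrt{\nu_j},\qquad \xi\sim\mathcal N(0,R).$$
The precisions $\nu_j$ are known, with minimum $\nu_{\min}$. The correlation matrix $R$ is unknown and may be singular.

An *affine plug-in policy* $f$ is given by functions $f_j(z)=a_jz+c_j$ with $a_j>0$. The coefficients may depend on fixed covariates. Let $x(f,Z)$ solve (1) with $f_j(Z_j)$ in place of $\mu_j$, and let $\lambda(f,Z)$ solve the dual problem
$$\min_{\lambda\ge0}\ b^\top\lambda+\sum_{j=1}^n\big(f_j(Z_j)-A_j^\top\lambda\big)^+.\tag{2}$$
Ties may be broken by any measurable rule. Write $\omega_j=a_j/\sqrt{\nu_j}$ for the standard deviation of $f_j(Z_j)$, and define the standardized reduced costs
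$$r_j=\big(f_j(Z_j)-A_j^\top\lambda(f,Z)\big)/\omega_j .$$
By complementary slackness, $x_j(f,Z)=\mathbb I\{r_j>0\}$ whenever $r_j\neq0$.

For these policies, the correction in GHR applies a box kernel to the $r_j$. We use a Legendre kernel instead (cf. Tsybakov, 2009, Section 1.2.2), modified to be one-sided and continuous. Fix $0<\epsilon\le1/2$ and put
$$\ell=\lceil20\log(n/\epsilon)\rceil,\qquad M=\sqrt\ell,$$
so that $\ell\ge28$ and $M>5$. Let $p_i$ be the degree-$i$ Legendre polynomial on $[0,1]$, normalized by $p_i(0)=1$. Define
$$P=\sum_{i=0}^{\ell-1}(2i+1)p_i-\binom\ell2p_\ell-\binom{\ell+1}2p_{\ell+1},\qquad K(v)=M\,P(Mv)\,\mathbb I\{0\le v\le1/M\}.$$
Our estimator of $\mu^\top x(f,Z)$ is
$$\widehat V(f)=Z^\top x(f,Z)-\sum_{j=1}^n\frac{K(r_j)}{\sqrt{\nu_j}}.\tag{3}$$

### 2.1. Main Results

**Assumption 1 (Bounded Correlation).** *The largest eigenvalue of $R$ is at most $\kappa$.*

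**Assumption 2 (Size and Spread of the Policy Class).** *The class $\mathcal F$ contains at most $N$ affine plug-in policies, and each satisfies $\max_j\omega_j\le\rho\min_j\omega_j$.*

Section 5.1 treats continuous classes. The estimator (3) does not use $\kappa$, $\rho$ or $N$. Define
$$\mathcal E=\min\Big\{n,\ \sqrt{\kappa n\log(2N)}+\min\big(\kappa m\sqrt\rho,\ \sqrt{\kappa mn}\big)\Big\}.$$

**Theorem 1 (Upper Bound under Unknown Correlation).** *There is a universal constant $C$ such that, under Assumptions 1 and 2, with probability at least $1-\epsilon$,*
$$\max_{f\in\mathcal F}\big|\widehat V(f)-\mu^\top x(f,Z)\big|\le C\ell^{C}\,\frac{\mathcal E}{\sqrt{\nu_{\min}}}.$$

No estimator improves on this rate by more than the logarithmic factor.

**Theorem 2 (Matching Lower Bound).** *There is a universal $c>0$ with the following property. For all $n\ge2$, $m,N\ge1$, $\kappa\ge2$ and $\rho\ge1$, there are an instance of (1) with $\nu_j\equiv1$, a class $\mathcal F$ satisfying Assumption 2, and matrices $R_+,R_-$ satisfying Assumption 1, such that every estimator $\widetilde V$ has*
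$$\sup_{\mu\in\mathbb R^n,\ R\in\{R_+,R_-\}}\mathbb P\Big(\max_{f\in\mathcal F}\big|\widetilde V(f)-\mu^\top x(f,Z)\big|\ge c\,\mathcal E\Big)\ge c .$$

Thus each constraint costs $\kappa\sqrt\rho$, until the total reaches $\sqrt{\kappa mn}$. The latter is the cost of taking the worst case over all dual prices, so that step loses nothing once $\rho\kappa m\ge n$.

The dependence on $\rho$ is caused entirely by correlation.

**Theorem 3 (Spread Is Harmless under Independence).** *Suppose $R=I$, Assumption 2 holds with any $\rho$, and $\lambda(f,Z)$ is the solution of (2) of least Euclidean norm. Then Theorem 1 holds with $\mathcal E$ replaced by $\sqrt{n\log(2N)}+m$.*

For example, take one policy and $m=\rho=\sqrt n$. With independent data the error is $\tilde O(\sqrt n)$. The proof of Theorem 2 shows that unknown correlations of size $O(n^{-1/4})$ raise it to order $n^{3/4}$.

**Corollary 1 (Policy Selection).** *Let $\hat f$ maximize $\widehat V$ over $\mathcal F$. On the event of Theorem 1,*
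$$\max_{f\in\mathcal F}\mu^\top x(f,Z)-\mu^\top x(\hat f,Z)\le2C\ell^C\mathcal E/\sqrt{\nu_{\min}}.$$

*Proof.* Apply Theorem 1 to $f$ and to $\hat f$, and use $\widehat V(f)\le\widehat V(\hat f)$. □

## 3. Proof of Theorem 1

We write $u\lesssim v$ when $u\le C\ell^Cv$ for a universal $C$. Let $\zeta$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Put
$$\delta=(\epsilon/n)^5,\qquad H=m+\log(2N),\qquad\Gamma=4\ell^5 .$$
Then $6ne^{-\ell/2}\le\delta$. In particular, a centered Gaussian vector in $\mathbb R^n$ with variances at most one has supremum norm at most $M$ with probability at least $1-\delta/2$.

We will work with
$$\mathcal E_0=\sqrt{\kappa n\log(2N)}+\sqrt{\kappa H\min(n,\rho\kappa H)}+\kappa H .$$
The middle term is at least $\min(n,\kappa H)$. It is at most $\sqrt{2\kappa n\log(2N)}$ if $m\le\log(2N)$, and at most $2\min(\kappa m\sqrt\rho,\sqrt{\kappa mn})$ otherwise. Hence
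$$\min(n,\mathcal E_0)\lesssim\mathcal E.\tag{4}$$

Call a function $g$ *regular* if $g(u,t)=\int_t^\infty\gamma(u,y)\,dy$, where for all $u$ and $y$,
$$|\gamma(u,y)|\le\Gamma e^{|y|/M},\qquad\mathbb E|\gamma(\zeta,y)|\le\Gamma e^{|y|/M}\varphi(y).\tag{5}$$
Its centered version is $\tilde g(u,t)=g(u,t)-\mathbb Eg(\zeta,t)$. Both vanish at $t=+\infty$.

*Proof of Theorem 1.* Multiplying $f$ by a positive constant rescales the dual solutions and leaves $x$ and the $r_j$ unchanged. We may therefore assume $1/\rho\le\omega_j\le1$. Define the affine thresholds
$$t_j(\lambda)=\big(A_j^\top\lambda-f_j(\mu_j)\big)/\omega_j .$$
The objective in (2) becomes
$$D(\lambda)=b^\top\lambda+\sum_j\omega_j\big(\xi_j-t_j(\lambda)\big)^+.\tag{6}$$
Write $\hat t_j=t_j(\lambda(f,Z))$, so that $r_j=\xi_j-\hat t_j$. With $w_j=\sqrt{\nu_{\min}/\nu_j}\le1$,
$$\sqrt{\nu_{\min}}\,\big(\widehat V(f)-\mu^\top x(f,Z)\big)=\sum_jw_j\big(\xi_jx_j-K(\xi_j-\hat t_j)\big).\tag{7}$$

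We construct $\xi$ in stages. Let $T=\lceil\log_2n\rceil$ and $\sigma_k=2^{-k}$. Take independent $\mathcal N(0,R)$ vectors $U^0,\dots,U^{T-1},G^T$, and set
$$Y^0=0,\qquad Y^{k+1}=Y^k+\tfrac{\sqrt3}2\sigma_kU^k,\qquad\xi=Y^T+\sigma_TG^T .$$
The rescaled remainder $G^k=(\xi-Y^k)/\sigma_k$ has law $\mathcal N(0,R)$. For $k<T$ we have $G^k=\frac{\sqrt3}2U^k+\frac12G^{k+1}$, and $(U^k,G^k)$ is independent of $Y^k$.

For deterministic $t$, let
$$\psi_j^k(t)=\mathbb E\big[\xi_j\mathbb I\{\xi_j>t\}\mid Y^k\big]=Y_j^k\Phi(-s)+\sigma_k\varphi(s),\qquad s=\frac{t-Y_j^k}{\sigma_k}.$$
Since $\psi_j^0=\varphi$, the right side of (7) is the sum of
$$\sum_jw_j\big(\xi_jx_j-\psi_j^T(\hat t_j)\big),\tag{8a}$$
$$\sum_{k=0}^{T-1}\sum_jw_j\big(\psi_j^{k+1}(\hat t_j)-\psi_j^k(\hat t_j)\big),\tag{8b}$$
$$\sum_jw_j\big(\varphi(\hat t_j)-K(\xi_j-\hat t_j)\big).\tag{8c}$$
We bound these terms simultaneously over $\mathcal F$, using lemmas proved below.

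*The term (8a).* Suppose the event of Lemma 3 holds and $\|G^T\|_\infty\le M$. Then $|\xi_j|\le M$ and $|\xi_j-Y_j^T|\le M/n$. The $j$th summand is therefore bounded in absolute value by
$$M\big|x_j-\Phi(r_j/\sigma_T-G_j^T)\big|+(M+1)/n .$$
If $|r_j|>2M/n$, the argument of $\Phi$ has the sign of $r_j$ and magnitude at least $M$. Complementary slackness then bounds the display by $3M/n$. By Lemma 3, there are $\lesssim\kappa H$ other indices, and each contributes at most $3M$. So (8a) has magnitude $\lesssim\kappa H$.

*The term (8b).* Fix $k$ and condition on $Y^k$, assuming $\|Y^k\|_\infty\le M$. Given $U^k$, the density of $G_j^k$ is $\gamma_1(U_j^k,\cdot)$, where
$$\gamma_1(u,y)=2\varphi(2y-\sqrt3u).$$
Put $\gamma_2(u,y)=y\gamma_1(u,y)$ and $g_i(u,t)=\int_t^\infty\gamma_i(u,y)\,dy$. Both $g_1$ and $g_2$ are regular, because $0\le\gamma_1\le1$, $\mathbb E\gamma_1(\zeta,y)=\varphi(y)$ and $|y|\le Me^{|y|/M}$.

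Let $t_j^k(\lambda)=(t_j(\lambda)-Y_j^k)/\sigma_k$. Substituting $\xi_j=Y_j^k+\sigma_kG_j^k$ in the definition of $\psi$ gives, for every $\lambda$,
$$\psi_j^{k+1}(t_j(\lambda))-\psi_j^k(t_j(\lambda))=Y_j^k\,\tilde g_1\big(U_j^k,t_j^k(\lambda)\big)+\sigma_k\,\tilde g_2\big(U_j^k,t_j^k(\lambda)\big).$$
Moreover, $\lambda(f,Z)$ minimizes
$$D(\lambda)/\sigma_k=(b/\sigma_k)^\top\lambda+\sum_j\omega_j\big(G_j^k-t_j^k(\lambda)\big)^+ ,$$
which has the same form as (6). Its conditional expectation is bounded below on $\mathbb R_+^m$, since weak duality gives $D(\lambda)\ge\sum_jf_j(Z_j)x_j^0$ for any fixed feasible $x^0$.

Apply Lemma 5 conditionally on $Y^k$, once to $g_1$ with weights $w_jY_j^k/M$ and once to $g_2$ with weights $w_j\sigma_k$. The $k$th inner sum in (8b) has magnitude $\lesssim\mathcal E_0$. Since $T\le\ell$, so does (8b).

*The term (8c).* By Lemma 1, $g_3(u,t)=K(u-t)$ is regular, and (8c) differs from $-\sum_jw_j\tilde g_3(\xi_j,\hat t_j)$ by at most $ne^{-\ell}\le1$. Lemma 5 with $U=G=\xi$ shows that (8c) has magnitude $\lesssim\mathcal E_0$.

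We used Lemma 3 once, Lemma 5 a total of $2T+1$ times, and $T+1$ further bounds on supremum norms. The failure probability is at most $(7T+5)\delta\le10n\delta\le\epsilon$. On the same event, (7) also has magnitude $\lesssim n$, because $|\xi_j|\le M$ and $\|K\|_\infty\lesssim1$. The theorem follows from (4). □

It remains to prove the lemmas. The first collects the properties of the kernel.

**Lemma 1 (The Kernel).** *We have $\|K\|_\infty\le2\ell^{5/2}$ and $K(v)=0$ for $v\le0$. The function $K(u-t)$ is regular, and $|\mathbb EK(\zeta-t)-\varphi(t)|\le e^{-\ell}$ for all $t$.*

*Proof.* The $p_i$ are orthogonal on $[0,1]$. They satisfy $\int_0^1p_i^2=1/(2i+1)$, $p_i(1)=(-1)^i$, $|p_i|\le1$ and $|p_i'|\le i(i+1)$. It follows that
$$P(0)=P(1)=0,\qquad|P|\le2\ell^2,\qquad|P'|\le4\ell^4\quad\text{on }[0,1],$$
and that $\int_0^1PQ=Q(0)$ for every polynomial $Q$ of degree less than $\ell$.

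Thus $K$ is $\Gamma$-Lipschitz and $K(u-t)=\int_t^\infty K'(u-y)\,dy$. Condition (5) holds because $\varphi(y+v)\le e^{|y|/M}\varphi(y)$ for $0\le v\le1/M$.

Fourier inversion gives $\|\varphi^{(\ell)}\|_\infty\le\mathbb E|\zeta|^\ell\le\ell!$. By Taylor's theorem,
$$\Big|\int K(v)\varphi(t+v)\,dv-\varphi(t)\Big|\le2\ell^2M^{-\ell}\le e^{-\ell}.\qquad\square$$

Assumption 1 is used only through the next lemma. It rests on Chen, Dafnis, and Paouris (2015, Theorem 1(i)), which gives the following. If $U\sim\mathcal N(0,R)$ has unit variances and $R\preceq\kappa I$, then for nonnegative measurable $F_j$,
$$\mathbb E\prod_jF_j(U_j)\le\prod_j\big(\mathbb EF_j(U_j)^\kappa\big)^{1/\kappa}.\tag{9}$$

**Lemma 2 (Bernstein's Inequality under Correlation).** *Let $U\sim\mathcal N(0,R)$. Let $X_j$ be a function of $U_j$, with $|X_j|\le B$ and $\sum_j\mathbb EX_j^2\le v$. For $y>0$, with probability at least $1-2e^{-y}$,*
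$$\Big|\sum_j(X_j-\mathbb EX_j)\Big|\le2\sqrt{\kappa vy}+4\kappa By .$$

*Proof.* Let $|\theta|\le1/(2\kappa B)$. Combine (9) with $e^z\le1+z+z^2$ for $|z|\le1$ to get
$$\mathbb E\exp\Big(\theta\sum_j(X_j-\mathbb EX_j)\Big)\le e^{\kappa\theta^2v}.$$
Apply Markov's inequality with $|\theta|=\min\{\sqrt{y/(\kappa v)},\,1/(2\kappa B)\}$. □

To take the worst case over prices, we discretize the thresholds. Let $[t]=\max(-M,\min(t,M))$ denote clipping, and let
$$\mathcal T=\{i/(nM):i\in\mathbb Z,\ |i|\le n\ell\}.$$
For an affine map $t:\mathbb R^d\to\mathbb R^n$, round each $[t_j(\lambda)]$ down to $\mathcal T$. The result is determined by the indicators $\mathbb I\{t_j(\lambda)\ge y\}$ for $j\le n$ and $y\in\mathcal T$. By the standard count of half-space patterns,
$$\text{the number of rounded vectors is at most }(n|\mathcal T|+1)^d\le e^{C\ell d}.\tag{10}$$

**Lemma 3 (Few Near-Ties).** *With probability at least $1-\delta$, we have $\|\xi\|_\infty\le M$ and, for all $f\in\mathcal F$ and all $\lambda$,*
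$$\big|\{j:|\xi_j-t_j(\lambda)|\le2M/n\}\big|\lesssim\kappa H .$$

*Proof.* When $\|\xi\|_\infty\le M$, clipping does not increase $|\xi_j-t_j(\lambda)|$, and rounding increases it by at most $1/n$. For a fixed rounded vector $s$, the expected number of indices with $|\xi_j-s_j|\le3M/n$ is at most $3M$. Apply Lemma 2 to their indicators, and take a union bound over $\mathcal F$ and (10). □

The next lemma is a worst-case dual bound that improves near a reference point. We measure proximity by
$$q(s,t)=\big([s]-[t]\big)\big(\Phi([s])-\Phi([t])\big)\in[0,2M].$$

**Lemma 4 (Localized Worst-Case Duals).** *Let $U\sim\mathcal N(0,R)$, let $g$ be regular, and let $d\ge0$ be an integer. Fix at most $N$ triples $(w,t(\cdot),t^*)$, where $w\in[-1,1]^n$, the map $t:\mathbb R^d\to\mathbb R^n$ is affine, and $t^*\in(-\infty,\infty]^n$. Put $H_d=d+\log(2N)$. With probability at least $1-\delta$, for every triple and every $\lambda$,*
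$$\Big|\sum_jw_j\big(\tilde g(U_j,t_j(\lambda))-\tilde g(U_j,t_j^*)\big)\Big|\lesssim\sqrt{\kappa H_d\sum_j|w_j|\,q(t_j(\lambda),t_j^*)}+\kappa H_d .$$

*Proof.* Let $W=\sum_j\int_{|y|>M}|\gamma(U_j,y)|\,dy$. By (5), $\mathbb EW\le3\Gamma ne^{-\ell/2}$. Hence $W\le\Gamma$ with probability at least $1-\delta/2$, and this event does not depend on the triple. On it, clipping all the $t_j(\lambda)$ and $t_j^*$ changes the left side by at most $4\Gamma$.

Rounding the clipped $t_j(\lambda)$ changes the left side by $O(\Gamma)$ and changes $\sum_j|w_j|q$ by $O(1)$. It therefore suffices to treat the rounded vectors.

For a fixed rounded vector $s$, put $X_j=w_j\big(g(U_j,s_j)-g(U_j,[t_j^*])\big)$. By (5),
$$|X_j|\le e\Gamma\,\big|s_j-[t_j^*]\big|,\qquad\mathbb E|X_j|\le e\Gamma\,|w_j|\,\big|\Phi(s_j)-\Phi([t_j^*])\big| .$$
Thus $|X_j|\lesssim1$ and $\mathbb EX_j^2\lesssim|w_j|\,q(s_j,t_j^*)$. Apply Lemma 2 with $y=C\ell d+\log(4N/\delta)\lesssim H_d$, and take a union bound using (10). □

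The last lemma combines this estimate with dual optimality. It allows any dependence between the noise being summed and the noise that sets the prices.

**Lemma 5 (One Stage).** *Let $U$ and $G$ each have law $\mathcal N(0,R)$, with any joint law, and let $g$ be regular. Fix at most $N$ tuples $(w,\omega,b',t(\cdot))$, where $w\in[-1,1]^n$, $\omega\in[1/\rho,1]^n$, $b'\in\mathbb R^m$, and $t:\mathbb R^m\to\mathbb R^n$ is affine. For each tuple let*
$$D(\lambda)=b'^\top\lambda+\sum_j\omega_j(G_j-t_j(\lambda))^+,$$
*and suppose $\bar D=\mathbb ED$ is bounded below on $\mathbb R_+^m$. With probability at least $1-3\delta$, for every tuple and every minimizer $\hat\lambda$ of $D$ on $\mathbb R_+^m$,*
$$\Big|\sum_jw_j\,\tilde g\big(U_j,t_j(\hat\lambda)\big)\Big|\lesssim\mathcal E_0 .$$

*Proof.* We first relate $q$ to the curvature of $\bar D$. The function $F(t)=\mathbb E(\zeta-t)^+$ satisfies $F''=\varphi$. Its midpoint gap
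$$J(s,t)=F(s)+F(t)-2F\big(\tfrac{s+t}2\big)$$
therefore equals $\int_s^t\min(y-s,t-y)\varphi(y)\,dy$ for $s\le t$. We claim that
$$q(s,t)\le6\ell\,J(s,t).\tag{11}$$
Clipping does not increase $J$, so assume $-M\le s<t\le M$. Contract the interval from $s$ to $t$ toward its midpoint by the factor $1-1/\ell$. Each point moves by at most $1/M$, so $\varphi$ changes by a factor of at most $e$. On the image, $\min(y-s,t-y)\ge(t-s)/(2\ell)$. Consequently
$$J(s,t)\ge\frac{t-s}{2\ell}\cdot\frac{1-1/\ell}{e}\,\big(\Phi(t)-\Phi(s)\big),$$
which proves (11).

Next choose a deterministic $\lambda^*\ge0$ with $\bar D(\lambda^*)\le\inf_{\lambda\ge0}\bar D(\lambda)+1$. Write
$$t^*=t(\lambda^*),\qquad\hat t=t(\hat\lambda),\qquad S=\sum_j\omega_j\,q(\hat t_j,t_j^*).$$
By (11), the choice of $\lambda^*$, and the inequality $D(\hat\lambda)\le D(\lambda^*)$,
$$\begin{aligned}\frac S{6\ell}&\le\bar D(\hat\lambda)+\bar D(\lambda^*)-2\bar D\Big(\frac{\hat\lambda+\lambda^*}2\Big)\\&\le\bar D(\hat\lambda)-\bar D(\lambda^*)+2\\&\le\big|(D-\bar D)(\hat\lambda)-(D-\bar D)(\lambda^*)\big|+2 .\end{aligned}$$

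Now $(D-\bar D)(\lambda)=\sum_j\omega_j\tilde g_0(G_j,t_j(\lambda))$, where $g_0(u,t)=(u-t)^+-(-t)^+$. This function is regular: its integrand is $\gamma_0(u,y)=\mathbb I\{y<u\}-\mathbb I\{y<0\}$, and $\mathbb E|\gamma_0(\zeta,y)|=\Phi(-|y|)\le2\varphi(y)$.

Lemma 4, applied to $G$ with weights $\omega$, gives $S\lesssim\sqrt{\kappa HS}+\kappa H$. Hence $S\lesssim\kappa H$. Since $\omega_j\ge1/\rho$ and $q\le2M$,
$$\sum_jq(\hat t_j,t_j^*)\lesssim\min(n,\rho\kappa H).$$
A second application of Lemma 4, now to $U$ and $g$, yields
$$\Big|\sum_jw_j\big(\tilde g(U_j,\hat t_j)-\tilde g(U_j,t_j^*)\big)\Big|\lesssim\sqrt{\kappa H\min(n,\rho\kappa H)}+\kappa H .$$
Finally, apply Lemma 4 with $d=0$, the constant map $t^*$, and reference point $(\infty,\dots,\infty)$. This gives
$$\Big|\sum_jw_j\tilde g(U_j,t_j^*)\Big|\lesssim\sqrt{\kappa n\log(2N)}+\kappa H .$$
Adding the last two bounds proves the lemma. □

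## 4. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* We use Le Cam's two-mixture method, with signal and noise exchanging roles. Let $\alpha\sim\mathcal N(0,R_+)$ and $\beta\sim\mathcal N(0,R_-)$ be independent, and put $Z=\alpha+\beta$. The same data arise from $(\mu,\xi)=(\alpha,\beta)$ and from $(\mu,\xi)=(\beta,\alpha)$. Under at least one of these readings, any estimator errs by at least $\Delta/2$, where
$$\Delta=\max_{f\in\mathcal F}\big|(\alpha-\beta)^\top x(f,Z)\big| .$$
So for some $\mu$ and some $R\in\{R_+,R_-\}$, the error is at least $y$ with probability at least $\frac12\mathbb P(\Delta\ge2y)$.

It suffices to treat the two terms of $\mathcal E$ separately, each capped at $n$. Unused constraints are filled in by $0\le0$. We use the Paley–Zygmund inequality in the form $\mathbb P(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\mathbb EX^2)$, valid when $\mathbb EX>0$.

*The constraint term.* For $m=1$ this term is at most twice the other, so let $m\ge2$. Put
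$$p=\lfloor\min(m,n)/2\rfloor,\quad u=\lfloor n/(2p)\rfloor,\quad k=\min(\lfloor\kappa/2\rfloor,u),\quad s=\min(\lfloor\rho k\rfloor,u).$$
Then $1\le k\le s\le\rho k$ and $p(k+s)\le n$. Form $p$ groups, each with $k$ *leaders* and $s$ *followers*. In each group, use two inequalities to impose
$$\frac1k\sum_{i\text{ leader}}x_i=\frac1s\sum_{j\text{ follower}}x_j .$$
There is one policy. It has $f_i(z)=(s/k)z$ for leaders and $f_j(z)=z$ for all other items.

Let $\theta=\frac12\sqrt{k/s}$. Independently in each group, take independent standard normals $\zeta,\zeta',e_j,e_j'$. For leaders $i$ and followers $j$, set
$$\alpha_i=\zeta,\quad\alpha_j=\theta\zeta+\sqrt{1-\theta^2}\,e_j,\qquad\beta_i=\zeta',\quad\beta_j=-\theta\zeta'+\sqrt{1-\theta^2}\,e_j' .$$
Items outside the groups receive independent standard normal coordinates.

On the span of a group's normalized leader and follower indicator vectors, $R_\pm$ acts as
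$$\begin{pmatrix}k&\pm k/2\\ \pm k/2&k/4+1-\theta^2\end{pmatrix}.$$
The absolute row sums are at most $2k\le\kappa$. All other eigenvalues of $R_\pm$ are at most one, so Assumption 1 holds.

On the feasible set, a group's plug-in objective equals $\sum_jW_jx_j$, summed over its followers, where
$$W_j=(\zeta+\zeta')+\theta(\zeta-\zeta')+\sqrt{1-\theta^2}\,(e_j+e_j').$$
Every choice of follower values extends to a feasible solution. Hence $x_j=\mathbb I\{W_j>0\}$ almost surely. However ties among leaders are broken, the group contributes $X=\sum_jV_jx_j$ to $(\alpha-\beta)^\top x$, where
$$V_j=\tfrac ks(\zeta-\zeta')+\theta(\zeta+\zeta')+\sqrt{1-\theta^2}\,(e_j-e_j').$$
Since $\operatorname{Var}W_j=4$ and $\operatorname{Cov}(V_j,W_j)=2\theta(1+k/s)$,
$$\mathbb EX=\frac{\theta(s+k)}{\sqrt{2\pi}}\ge\frac{\sqrt{ks}}6 .$$
The variables $e_j-e_j'$ are independent of the $x_j$. By Minkowski's inequality,
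$$(\mathbb EX^2)^{1/2}\le\sqrt2\,(k+\theta s+\sqrt s)\le4\sqrt{ks}.$$

By Paley–Zygmund, the $p$ groups together contribute at least $p\sqrt{ks}/12$ with probability at least $1/2304$. The remaining items make an independent, symmetric contribution, which is nonnegative with probability at least $1/2$. Finally, $pk\ge\min(n,\kappa m)/12$ and $ps\ge\min(n,\rho\kappa m)/24$. Therefore
$$p\sqrt{ks}\ge\tfrac1{17}\min\big(n,\ \kappa m\sqrt\rho,\ \sqrt{\kappa mn}\big).$$

*The policy-class term.* Use no constraints. Form $d=\min\{n,\max(1,\lfloor\log_2N\rfloor)\}$ groups of size $s=\lfloor n/d\rfloor$. For each nonempty union of groups, include the policy with $f_j(z)=z+a$ on that union and $f_j(z)=z-a$ elsewhere. There are at most $N$ such policies. For large enough $a$, all of them select exactly their unions with probability at least $0.99$.

Let $R_+=R_-$ be block diagonal. Take the identity outside the groups, and in each group take constant nonnegative correlation with top eigenvalue $\min(\kappa,s)$. The group sums $X_1,\dots,X_d$ of $\alpha-\beta$ are then independent $\mathcal N(0,2s\min(\kappa,s))$ variables.

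On the event above, $\Delta\ge\frac12\sum_i|X_i|$. By Paley–Zygmund, with probability at least $1/(2\pi)-0.01$, the variable $\Delta$ is at least a constant times
$$d\sqrt{s\min(\kappa,s)}\ge\tfrac12\min(n,\sqrt{\kappa nd}).$$
This is at least a constant times $\min(n,\sqrt{\kappa n\log(2N)})$. □

The next proof conditions on the optimal solution. That device is due to Dyer, Frieze, and McDiarmid (1986) in the study of random linear programs; see also the finite-sample theory of Koenker and Bassett (1978).

*Proof of Theorem 3.* Fix $f$ and keep the notation of (6) and (7). The *cell* of $\xi$ is the set of $\xi'$ with
$$\operatorname{sign}(\xi_j'-\hat t_j)=\operatorname{sign}(\xi_j-\hat t_j)\quad\text{for all }j,$$
where $\hat t$ is computed from $\xi$ and $\operatorname{sign}0=0$.

For such $\xi'$, the two dual objectives differ by a constant near $\lambda(f,Z)$. By convexity, this point is optimal for both, and the two optimal sets agree near it. A local minimum of the norm on a convex set is global, so the least-norm solutions coincide. The cells therefore partition $\mathbb R^n$.

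Let $S=\{j:\xi_j=\hat t_j\}$. The vector $\xi_S$ lies in an affine space of dimension at most $m$ that depends only on $S$. Hence $|S|\le m$ almost surely.

For fixed $S$ and $\xi_S$, the cells are disjoint open translated orthants in the other coordinates, so there are countably many. Because $R=I$, conditioning on the cell leaves those coordinates independent, each a standard normal restricted to a half-line.

Indices with $\xi_j<\hat t_j$ contribute zero to (7). If $\|\xi\|_\infty\le M$, the indices in $S$ contribute at most $mM$, and no index has $\xi_j>\hat t_j>M$.

It remains to consider indices with $\xi_j>\hat t_j$ and $\hat t_j\le M$. For these, $\Phi(-\hat t_j)\ge\varphi(M+1)\ge e^{-4\ell/5}$. By Lemma 1, the conditional mean of $\xi_j-K(\xi_j-\hat t_j)$ has magnitude at most
$$e^{-\ell}/\Phi(-\hat t_j)\le1/n .$$
The conditional probability that $|\xi_j|>y$ is at most $e^{4\ell/5-y^2/2}$, and $K$ is bounded. These summands are thus conditionally independent, with sub-Gaussian norms $\lesssim1$.

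By Hoeffding's inequality, their weighted sum has magnitude $\lesssim\sqrt{n\log(2N)}$ with conditional probability at least $1-\epsilon/(2N)$. Average over cells, take a union bound over $\mathcal F$, and intersect with $\{\|\xi\|_\infty\le M\}$. □

## 5. Comparison to GHR

### 5.1. Specializing to the Bayes-Inspired Policy Class

A continuous class can be handled by computing corrections on a grid.

**Proposition 1 (Nearby Policies Share a Correction).** *On the event constructed in the proof of Theorem 1, let $f'$ be any plug-in policy such that, for some $f\in\mathcal F$,*
$$\max_j|f_j'(Z_j)-f_j(Z_j)|\le n^{-2}\min_j\omega_j .$$
*Subtracting the correction for $f$ from $Z^\top x(f',Z)$ estimates $\mu^\top x(f',Z)$ with error $\lesssim\mathcal E/\sqrt{\nu_{\min}}$.*

*Proof.* Write $x=x(f,Z)$ and $x'=x(f',Z)$. Complementary slackness for $f$ and optimality of $x'$ for $f'$ give
$$\sum_j\omega_j|r_j|\,|x_j-x_j'|\le\sum_jf_j(Z_j)(x_j-x_j')\le\frac{\min_j\omega_j}n .$$
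The indices with $|r_j|>1/n$ therefore contribute at most one to $\|x-x'\|_1$. Lemma 3 bounds the number of other indices, so $\|x-x'\|_1\lesssim\min(n,\kappa H)$. The additional error is at most $M\|x-x'\|_1/\sqrt{\nu_{\min}}$, and (4) applies. □

The Bayes-inspired class has $c_j=0$ and
$$a_j=\frac{(\nu_{\min}+\tau)\nu_j}{\nu_{\min}(\nu_j+\tau)},\qquad\tau\ge0 .$$
Let $\chi=\nu_{\max}/\nu_{\min}$. Since $\omega_j$ is proportional to $\sqrt{\nu_j}/(\nu_j+\tau)$, we may take $\rho=\sqrt\chi$.

In terms of $v=\tau/(\nu_{\min}+\tau)\in[0,1)$, we have $1/a_j=1-v+v\nu_{\min}/\nu_j$. Hence $a_j$ is $\chi^2$-Lipschitz in $v$. Suppose $\chi$ and $\sqrt{\nu_{\max}}\|\mu\|_\infty$ are at most a fixed power of $n$. Then a uniform grid in $v$ with $\log N=O(\ell)$ meets the condition of Proposition 1. Uniformly over $\tau\ge0$, the error is
$$\tilde O\Big(\big(\sqrt{\kappa n}+\kappa m\chi^{1/4}\big)\big/\sqrt{\nu_{\min}}\Big).$$

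### 5.2. Rates of Convergence

Suppose $m\le n$, $\kappa$ is bounded, and the precisions are bounded above and below. For the Bayes-inspired class, our bound is $\tilde O(\sqrt n+m)$, compared with $\tilde O(m^{1/3}n^{2/3})$ in GHR. It needs no independence, general position or non-degeneracy.

Changing the kernel in the argument of GHR could not give this rate. Take $m$ budget constraints on disjoint groups of equal size, and let all $\mu_j$ be large. Worst-case prices can switch each group fully on or off, far from the support of the kernel. The supremum over prices is then at least of order $\sqrt{mn}$.

Problem (2) has the form of a quantile regression. Localizing the prices once, as is standard in that literature, leads to a Bahadur remainder of order $m^{3/4}n^{1/4}$ on our scale (see He and Shao, 2000, and Belloni et al., 2019, for independent observations). Portnoy (2012) obtains distributional approximations beyond the Bahadur rate in fixed dimension. Here the term disappears because the localization is repeated at every stage. Revealing a Gaussian vector gradually is itself a familiar technique, related to stochastic localization (Eldan, 2013).

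Theorem 2 shows that the remaining term $m$ is unavoidable when correlations are unknown. With $\rho=1$, the policy in the constraint construction is sample average approximation. Even for that single policy, no estimator has error $o_p(n)$ uniformly once $\kappa\ge2$ and $\kappa m$ is proportional to $n$.

These results are narrower than GHR in one respect: that note allows non-affine policies and infinite VC classes, with no bound on $\mu$. We have also not optimized the logarithmic factors, and we do not claim that the term $m$ in Theorem 3 is necessary when the data are known to be independent.

## References

Belloni, Alexandre, Victor Chernozhukov, Denis Chetverikov, and Iván Fernández-Val (2019). "Conditional quantile processes based on series or many regressors". In: *Journal of Econometrics* 213.1, pp. 4–29.

Chen, Jiafeng, Lihua Lei, Timothy Sudijono, Liyang Sun, and Tian Xie (2025). "Compound selection decisions: An almost SURE approach". arXiv:2511.11862.

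Chen, Wei-Kuo, Nikos Dafnis, and Grigoris Paouris (2015). "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors". In: *Advances in Mathematics* 280, pp. 643–689.

Dyer, Martin, Alan Frieze, and Colin McDiarmid (1986). "On linear programs with random costs". In: *Mathematical Programming* 35, pp. 3–16.

Eldan, Ronen (2013). "Thin shell implies spectral gap up to polylog via a stochastic localization scheme". In: *Geometric and Functional Analysis* 23, pp. 532–569.

Feldman, Vitaly, Satyen Kale, Mahbod Majid, and Kunal Talwar (2026). "Data-dependent probability estimation via sample amplification". arXiv:2611.28399.

Gupta, Vishal, Michael Huang, and Paat Rusmevichientong (2022). "Debiasing in-sample policy performance for small-data, large-scale optimization". In: *Operations Research*. arXiv:2107.12438.

Gupta, Vishal, Michael Huang, and Paat Rusmevichientong [GHR]. "Technical note: Simplifying the analysis of the Stein-correction in the small-data, large-scale optimization regime".

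Gupta, Vishal and Paat Rusmevichientong (2021). "Small-data, large-scale linear optimization with uncertain objectives". In: *Management Science* 67.1, pp. 220–241.

He, Xuming and Qi-Man Shao (2000). "On parameters of increasing dimensions". In: *Journal of Multivariate Analysis* 73.1, pp. 120–135.

Koenker, Roger and Gilbert Bassett (1978). "Regression quantiles". In: *Econometrica* 46.1, pp. 33–50.

Portnoy, Stephen (2012). "Nearly root-n approximation for regression quantile processes". In: *The Annals of Statistics* 40.3, pp. 1714–1736.

Tsybakov, Alexandre (2009). *Introduction to Nonparametric Estimation*. Springer.
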